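# BAYESIAN IDENTIFICATION AGAINST A CONTINUUM OF ALTERNATIVES: ENERGY CONDITIONS FOR PROCESSES WITH INDEPENDENT INCREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal drawn from an arbitrary prior $\lambda$ is observed in Gaussian white noise. It is classical that the law of the observations is absolutely continuous with respect to pure noise if the energy $\iint e^{c\langle x,y\rangle}\lambda(dx)\lambda(dy)$ is finite for $c=1$. We prove a converse. Absolute continuity forces finite energy for $c=1/2$, once a set of arbitrarily small prior mass is removed. Neither constant can be improved. Thus energy determines, within a factor $\sqrt2$ in amplitude, whether the posterior probability of a given parameter value is consistent, and whether a Borel set of signals can be detected. For processes with independent increments and jump intensity ratios at most $L$, the same results hold with $(1+\sqrt L)^{-2}$ in place of $1/2$.

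## 1. INTRODUCTION

Whoever plans an experiment would like to know beforehand whether the observations can remove the initial uncertainty. For Bayesian estimation Yashin (1983) reduced this question to the singularity of probability measures. When the parameter takes denumerably many values, consistency is equivalent to pairwise singularity of the corresponding laws. The criteria of Kakutani (1948) and Kabanov et al. (1978) then turn it into the divergence of an explicit series or integral.

For an uncountable parameter set, Yashin's condition asks for singularity of *mixtures* of the laws, and no explicit integral is available. The difficulty is already present when a single parameter value has to be told apart from a continuum of others. A measure can be singular to every member of a family and yet equivalent to a mixture of them.

The usual tool for this problem is the second moment of the likelihood ratio. It equals an energy integral of the prior, and its finiteness excludes singularity. It underlies many lower bounds in signal detection (Ingster and Suslina 2003; Addario-Berry et al. 2010). Lev et al. (2015) applied it to general spaces of signals, for which they gave separate sufficient conditions for detection and for its impossibility. The method is known to be inexact. In spiked tensor models, for example, it loses a factor $\sqrt2$, which can be recovered by conditioning on the noise (Perry et al. 2020).

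Converse statements have required additional structure. On trees there are exact capacity criteria (Lyons 1992). Abdalla et al. (2026) proved that the second moment gives the order of the critical amplitude when the prior satisfies a regularity condition. The same question arises for Gaussian multiplicative chaos, where Kahane (1985) conjectured that nondegeneracy is characterized by the energy with exponent $1/2$. Sato and Tamashiro (1994) showed that this equivalence fails. Shamov (2016) proved in general that nondegeneracy gives the covariance kernel all polynomial moments under an equivalent measure.

This paper proves the converse of the second moment method for every prior and every Borel family of signals. In white noise the loss in amplitude never exceeds $\sqrt2$. In particular, the necessity half of Kahane's conjecture is true. With a constant depending only on an upper bound for the ratios of intensities or densities, the result extends to Poisson observations and to independent observations in discrete time. Throughout, the characteristics of the observation process are nonrandom given the parameter.

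The proof adds noise to the observations and uses the fact that a likely event cannot then have a very small conditional probability. This is a form of reverse hypercontractivity (Borell 1982; Mossel et al. 2013), which Liu et al. (2020) used in a related way for converses to coding theorems. We rely on two further published results, stated where they are needed: the Gaussian inequality of Borell (1985) and a duality theorem of Ambrosio et al. (2015).

## 2. PRELIMINARIES

Let $\Theta$ be a standard Borel space. For a parameter value $x\in\Theta$ we observe $\xi=(\eta,\mu)$, where

$$\eta_t=\int_0^t a(x,s)\,ds+w_t ,$$

$w$ is a Wiener process in $R^m$, and $\mu$ is an independent Poisson random measure on $R_+\times E$ with intensity $Y(x,t,z)\,\nu(dt,dz)$. Here $E$ is a locally compact Polish space and $\nu$ is a Radon measure with $\nu(\{t\}\times E)=0$ for all $t$. The functions $a$ and $Y$ are measurable and nonrandom, and

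$$0\le Y\le L\qquad\text{for a constant } L\ge1 .$$

The *Gaussian case* is the case $\nu=0$, in which we take $L=1$. No bound on $a$ is imposed.

Let $P^x$ be the law of $\xi$ on its Polish path space $(\Omega,\mathcal H)$, and let $\mathcal H_t$ be generated by the observations up to time $t$. The law with $a=0$, $Y=1$ is denoted by $P^0$. It represents the distinguished parameter value, whose drift has been subtracted and whose intensity is $\nu$. Put

$$K_t(x,y)=\int_0^t\langle a(x,s),a(y,s)\rangle\,ds+\int_{[0,t]\times E}(Y(x,\cdot)-1)(Y(y,\cdot)-1)\,d\nu ,$$

and assume $K_t(x,x)<\infty$ for all $t$ and $x$. Finite horizons are included by taking $a=0$, $Y=1$ after some time. Gaussian vectors and sequences are included by taking piecewise constant drifts.

For $0<\rho\le1$, let $P^x_\rho$ be the law with the attenuated characteristics $\rho a$ and $1+\rho(Y-1)$. For a finite measure $\lambda$ on $\Theta$ write

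$$P^\lambda=\int P^x\lambda(dx),\qquad P^\lambda_\rho=\int P_\rho^x\lambda(dx),$$

and let $\lambda_S$ be the unnormalized restriction of $\lambda$ to $S$. Expectations carry the same indices as the measures.

**Definition 1.** For $c>0$, the *energy* of $\lambda$ and the *capacity* of $\Theta$ are

$$I_c(\lambda)=\sup_t\iint e^{cK_t(x,y)}\lambda(dx)\lambda(dy),\qquad \mathrm{Cap}_c=\sup_{\lambda(\Theta)=1}\frac1{I_c(\lambda)} .$$

The following identity is classical.

**Lemma 1.** *The energy $I_{\rho^2}(\lambda)$ is finite if and only if $P^\lambda_\rho$ has a square integrable density with respect to $P^0$. In that case it equals the second moment of the density.*

*Proof.* On $\mathcal H_t$ the measure $P^x_\rho$ has a density $Z^x_t$ with respect to $P^0$, given by a stochastic exponential (Jacod and Shiryaev 2003, Chapter III). Multiplying two such exponentials gives $E^0Z^x_tZ^y_t=\exp(\rho^2K_t(x,y))$. The double integral in Definition 1 is therefore the second moment of the martingale $\int Z^x_t\lambda(dx)$. The assertion follows from the convergence theorem for martingales bounded in $L^2$. ∎

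Attenuation can be performed without knowing $x$.

**Definition 2.** The *noisy copy* of $\xi$ is $\xi'=(\eta',\mu')$, where $\eta'=\rho\eta+\sqrt{1-\rho^2}\,w'$ for an independent Wiener process $w'$. The measure $\mu'$ is obtained by retaining each point of $\mu$ independently with probability $\rho$, and adding an independent Poisson measure of intensity $(1-\rho)\nu$. We denote the transition kernel from $\xi$ to $\xi'$ by $T$.

Thus $P^xT=P^x_\rho$ and $P^0T=P^0$.

## 3. THE ENERGY CONDITIONS OF CONSISTENCY

Suppose that the parameter $\beta$ equals the distinguished value $0$ with a probability strictly between zero and one. Otherwise it has distribution $\lambda$ on $\Theta$. Let $\pi_0(t)$ be the posterior probability of $\{\beta=0\}$ given $\mathcal H_t$. Consider the following conditions.

(A) $\pi_0(t)\to 1_{\{\beta=0\}}$ almost surely.

(B) $P^\lambda\perp P^0$.

(C$_c$) $I_c(\lambda_S)=\infty$ for every Borel set $S$ with $\lambda(S)>0$.

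(D) $P^\lambda\ll P^0$.

(E$_c$) There are Borel sets $S_n$ with $\lambda(S_n)\to1$ and $I_c(\lambda_{S_n})<\infty$.

Put $c_L=(1+\sqrt L)^{-2}$. Let $c_*=1/2$ in the Gaussian case and $c_*=c_L$ otherwise.

**Theorem 1.** *In the model of Section 2, for every probability measure $\lambda$,*

$$(\mathrm C_{c_*})\Rightarrow(\mathrm A)\Leftrightarrow(\mathrm B)\Rightarrow(\mathrm C_1),\qquad(\mathrm E_1)\Rightarrow(\mathrm D)\Rightarrow(\mathrm E_{c_*}).$$

*In particular, (A) holds for every attenuation $\rho\in(0,1]$ if and only if (C$_c$) holds for every $c\in(0,1]$.*

The new implications are the two involving $c_*$. For a denumerable prior, (C$_c$) says that $K_t(x,x)\to\infty$ at each atom, whatever the value of $c$. This is the familiar pairwise condition.

The next theorem involves no prior. Consider the conditions

(F) There is an event $R$ with $P^0(R)=0$ and $P^x(R)=1$ for all $x\in\Theta$.

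(G$_c$) $\mathrm{Cap}_c=0$.

Define the smallest level of a test of power $b$ by

$$\alpha(b)=\inf\{P^0(R):\ P^x(R)\ge b\ \text{ for all }x\in\Theta\}.$$

Let $\Phi$ be the standard normal distribution function. For $p>1$ and $\rho,b\in(0,1)$ put

$$\Gamma(p,\rho,b)=\int\Phi\Big(\frac{\Phi^{-1}(b)-\rho z}{\sqrt{1-\rho^2}}\Big)^{1-p}\Phi'(z)\,dz .$$

As $z\to+\infty$ the integrand is at most a polynomial factor times

$$\exp\frac{(p\rho^2-1)z^2-2(p-1)\rho\,\Phi^{-1}(b)\,z}{2(1-\rho^2)} .$$

Consequently

$$\Gamma(p,\rho,b)<\infty\quad\text{if } p\rho^2<1,\ \text{ or if } p\rho^2=1 \text{ and } b>1/2. \tag{1}$$

**Theorem 2.** *In the model of Section 2, $(\mathrm G_{c_*})\Rightarrow(\mathrm F)\Rightarrow(\mathrm G_1)$. For $0<b<1$,*

$$b^2\,\mathrm{Cap}_1\le\alpha(b)\le(1-b)^{-2}\,\mathrm{Cap}_{c_L}. \tag{2}$$

*In the Gaussian case, if $c<1/2$, or if $c=1/2$ and $b<1/2$, then also*

$$\alpha(b)\le\Gamma(2,\sqrt c,1-b)\,\mathrm{Cap}_c . \tag{3}$$

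The constants depend neither on $\Theta$ nor on the dimension or the horizon. The endpoint $c=1/2$ cannot be extended to $b>1/2$. For a single signal of norm $s$ we have $\alpha(b)=\Phi(\Phi^{-1}(b)-s)$ and $\mathrm{Cap}_{1/2}=e^{-s^2/2}$, and the ratio is then unbounded in $s$.

There is a version in discrete time. Let $\xi_1,\xi_2,\dots$ be independent observations in Polish spaces. Suppose that $\xi_i$ has law $Q_i$ under $P^0$, and a jointly measurable density $Y_i(x,\cdot)\le L$ with respect to $Q_i$ under $P^x$. Attenuation replaces $Y_i$ by $1+\rho(Y_i-1)$. For $0<c\le1$ put

$$k_i(x,y)=\int(Y_i(x,\cdot)-1)(Y_i(y,\cdot)-1)\,dQ_i,\qquad I_c(\lambda)=\sup_n\iint\prod_{i\le n}(1+ck_i)\,d\lambda\,d\lambda .$$

**Theorem 2′.** *In this model Theorem 1, the implications of Theorem 2, and (2) hold with $c_*=c_L$.*

The gap between the two exponents cannot be closed.

**Theorem 3.** *In the Gaussian case, the implications of Theorems 1 and 2 become false if $c_*=1/2$ is increased or if the exponent $1$ is decreased. For Poisson observations with $L>1$, they become false if $c_*$ is replaced by a number larger than $(L\ln L-L+1)/(L-1)^2$.*

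Thus a bound on $Y$ is indispensable, and $c_L$ is optimal within a factor of order $\ln L$ as $L\to\infty$.

## 4. SOME PROPERTIES OF THE NOISY COPY

Fix $x$, let $\xi$ have law $P^x$, and let $\Delta\in\mathcal H$ satisfy $P^x(\Delta)\ge b$, where $0<b<1$. We estimate negative moments of

$$h=\Pr(\xi\in\Delta\mid\xi').$$

**Lemma 2.** *In the Gaussian case, $Eh^{1-p}\le\Gamma(p,\rho,b)$ for $p>1$ and $0<\rho<1$.*

*Proof.* Borell's inequality (Borell 1985; see also Mossel and Neeman 2015) states the following. If $U,V$ are standard Gaussian vectors with correlation $\rho$, and $\zeta_1,\zeta_2$ are standard normal variables with the same correlation, then for Borel sets $\Delta,\Delta'$

$$\Pr(U\in\Delta,V\in\Delta')\le\Pr(\zeta_1\le r,\ \zeta_2\le r'),$$

where $\Phi(r)=\Pr(U\in\Delta)$ and $\Phi(r')=\Pr(V\in\Delta')$. Approximation by cylinder sets extends it to correlated Wiener processes. It applies to $(\xi,\xi')$, which differs from such a pair by nonrandom translations.

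We may assume $P^x(\Delta)<1$. Put

$$h^*=\Pr(\zeta_1\le r\mid\zeta_2)=\Phi\big((r-\rho\zeta_2)/\sqrt{1-\rho^2}\big).$$

Taking $\Delta'=\{h>s\}$ gives

$$E(h-s)_+=\Pr(\xi\in\Delta,\xi'\in\Delta')-s\Pr(\xi'\in\Delta')\le E\big[(h^*-s)1_{\{\zeta_2\le r'\}}\big]\le E(h^*-s)_+ .$$

Since also $Eh=Eh^*$, we have $E\psi(h)\le E\psi(h^*)$ for every smooth convex $\psi$ on $[0,1]$. Take $\psi(u)=(u+\varepsilon)^{1-p}$, let $\varepsilon\downarrow0$, and use $r\ge\Phi^{-1}(b)$. ∎

In the discrete-time model, the noisy copy retains each $\xi_i$ independently with probability $\rho$. Otherwise it replaces $\xi_i$ by a fresh sample from $Q_i$.

**Lemma 3.** *Let $\rho=1/(1+\sqrt L)$. In the model of Section 2, and in the discrete-time model, $Eh^{-1}\le b^{-2}$.*

*Proof.* We show that the pair $(U,V)=(\xi,\xi')$ satisfies

$$E\big[\varphi(U)^2\psi(V)^2\big]\ge(E\varphi(U))^2(E\psi(V))^2 \tag{4}$$

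for all bounded measurable $\varphi,\psi\ge0$. This suffices. With $\varphi=1_\Delta$ and $\psi=1/(h+\varepsilon)$ it gives

$$E\frac1{h+\varepsilon}\ \ge\ E\frac h{(h+\varepsilon)^2}\ \ge\ b^2\Big(E\frac1{h+\varepsilon}\Big)^2,$$

and we let $\varepsilon\downarrow0$.

*One observation.* Let $U$ have density $Y\le L$ with respect to a probability measure $Q$. Let $V$ equal $U$ with probability $\rho$, and be a fresh sample from $Q$ otherwise. Normalize $E\varphi(U)^2=1$, and put

$$u=E\varphi(U)>0,\qquad W=\rho Y+1-\rho,\qquad D=\rho Y\varphi^2+1-\rho .$$

Both $W$ and $D$ integrate to one under $Q$. The variable $V$ has density $W$, and $H=E[\varphi(U)^2\mid V]$ equals $(D/W)(V)$. Hence

$$E\frac1H=\int\frac{W^2}{D}\,dQ=1+\int\frac{\rho^2Y^2(\varphi^2-1)^2}{D}\,dQ .$$

By the Cauchy–Schwarz inequality and $\rho^2Y\le(1-\rho)^2$,

$$\rho^2Y(\varphi+1)^2\le\Big(\rho+\frac{\rho^2Y}{1-\rho}\Big)\big(\rho Y\varphi^2+1-\rho\big)\le D .$$

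It follows that

$$E\frac1H\le1+\int Y(\varphi-1)^2dQ=3-2u\le u^{-2}.$$

Now $(E\psi(V))^2\le E[\psi(V)^2H]\,E[1/H]$ proves (4).

*Operations preserving (4).* The inequality is preserved when measurable maps are applied to $U$ and $V$ separately. It is also preserved by combining two independent pairs. Indeed, if $E_1,E_2$ denote integration over these pairs, then

$$E_1E_2[\varphi^2\psi^2]\ge E_1\big[(E_2\varphi)^2(E_2\psi)^2\big]\ge(E\varphi)^2(E\psi)^2 .$$

Both sides of (4) are continuous under uniformly bounded $L^1$ approximation of $\varphi$ and $\psi$. It is therefore enough to verify (4) for cylinder functions. This proves the discrete-time case. In Euclidean spaces it is enough to use bounded continuous functions, so (4) also passes to weak limits of pairs.

*Continuous time.* By the last paragraph and independence of increments, it remains to treat one scalar increment of $(\eta,\eta')$ and one pair of counts $(\mu(B),\mu'(B))$, where $0<\nu(B)<\infty$.

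For the increment, take $n$ independent fair signs with $Y=1$, together with their noisy copies. The normalized sums converge to a standard normal pair with correlation $\rho$. Affine maps give the required pair.

For the counts, write $\nu(B)=v$ and $E^x\mu(B)=yv$, so that $y\le L$. Take $n$ independent Bernoulli variables of mean $yv/n$, with reference law of mean $v/n$. Their densities are bounded by numbers $L_n\to L$. Form their noisy copies with $\rho_n=1/(1+\sqrt{L_n})$. The pair of sums converges to $(N_0+N_1,N_0+N_2)$, where the $N_j$ are independent Poisson variables of means $\rho yv$, $(1-\rho)yv$ and $(1-\rho)v$. This is the law of $(\mu(B),\mu'(B))$. ∎

The next lemma converts a truncation of the observations into a truncation of the prior.

**Lemma 4.** *Let $p>1$ and $1/p+1/q=1$. Suppose that $Eh^{1-p}\le\gamma<\infty$ whenever $P^x(\Delta)\ge b$.*

*(a) If $P^x(\Delta)\ge b$, then for every measurable $g\ge0$*

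$$(E^x_\rho g)^q\le\gamma^{q-1}E^x\big[1_\Delta\,T(g^q)\big].$$

*(b) Let $\lambda$ and $Q$ be probability measures on $\Theta$ and $\Omega$, and let $P^\lambda(\,\cdot\cap\Delta)\le\kappa Q$. Put $S=\{x:P^x(\Delta)\ge b\}$. Then $P_\rho^{\lambda_S}\ll QT$ and*

$$\int\Big(\frac{dP_\rho^{\lambda_S}}{d(QT)}\Big)^p d(QT)\le\gamma\,\kappa^{p-1}. \tag{5}$$

*Proof.* The hypothesis implies $h>0$ almost surely. Hölder's inequality gives

$$Eg(\xi')\le\big(E[h\,g(\xi')^q]\big)^{1/q}\big(Eh^{1-p}\big)^{1/p}.$$

Moreover,

$$E[h\,g(\xi')^q]=E[1_\Delta(\xi)g(\xi')^q]=E^x[1_\Delta T(g^q)].$$

This proves (a). Integrating (a) over $S$ and using Hölder's inequality again, we obtain

$$\Big(\int g\,dP_\rho^{\lambda_S}\Big)^q\le\gamma^{q-1}\int_\Delta T(g^q)\,dP^\lambda\le\gamma^{q-1}\kappa\int g^q\,d(QT).$$

Indicators $g$ give absolute continuity. The duality of $L^p$ and $L^q$ gives (5). ∎

The endpoint in (1) requires $b>1/2$. A standard zero–one argument will provide this.

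**Lemma 5.** *In the Gaussian case, for every event $N$ there is an event $N^*$ with the following property. For all $x\in\Theta\cup\{0\}$, $P^x(N^*)=0$ if $P^x(N)=0$, and $P^x(N^*)=1$ otherwise.*

*Proof.* Split the path into its restriction to $[0,n]$ and its increments $\eta^{(n)}$ after time $n$. Let $N_n$ be the event that the section of $N$ at $\eta^{(n)}$ has positive Wiener measure. Put $N^*=\bigcup_nN_n$.

Under $P^x$ the two parts are independent, and the law of the first is equivalent to Wiener measure. Thus $N_n=\{P^x(N\mid\eta^{(n)})>0\}$ almost surely. If $P^x(N)=0$, all these events are null. Otherwise the reverse martingale theorem and Kolmogorov's zero–one law give $P^x(N\mid\eta^{(n)})\to P^x(N)>0$ almost surely, so $P^x(N^*)=1$. ∎

**Proof of Theorem 1.**

(A) ⇔ (B). By Lévy's theorem, (A) holds exactly when $\{\beta=0\}$ coincides almost surely with an event determined by the observations. This is (B). The argument is that of Yashin (1983).

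(B) ⇒ (C$_1$). If $\lambda(S)>0$ and $I_1(\lambda_S)<\infty$, Lemma 1 shows that $P^{\lambda_S}$ is a nonzero absolutely continuous part of $P^\lambda$.

(E$_1$) ⇒ (D). The measures $P^{\lambda_{S_n}}$ are absolutely continuous by Lemma 1, and converge to $P^\lambda$ in total variation.

For the remaining implications take $p=2$, $\rho=\sqrt{c_*}$ and $Q=P^0$. Lemma 3 provides a finite $\gamma$ for every $b>0$ when $c_*=c_L$. In the Gaussian case, Lemma 2 and (1) provide one for $b=3/4$.

(D) ⇒ (E$_{c_*}$). Choose an everywhere finite version $f$ of $dP^\lambda/dP^0$, and put

$$\Delta_n=\{f\le n\},\qquad S_n=\{x:P^x(\Delta_n)\ge3/4\}.$$

Then $S_n\uparrow\Theta$. Lemmas 4(b) and 1 give $I_{c_*}(\lambda_{S_n})\le\gamma n$.

(C$_{c_*}$) ⇒ (B). Suppose that (B) fails. Write the Lebesgue decomposition as $P^\lambda(\,\cdot\setminus N)=fP^0$, with $P^0(N)=0$ and $f$ finite. Put $\Delta_n=\{f\le n\}\setminus N$. Then

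$$P^\lambda(\,\cdot\cap\Delta_n)\le nP^0,\qquad P^x(\Delta_n)\uparrow1-P^x(N).$$

Since $P^\lambda(N)<1$, there are $n$ and $b>0$ for which $S=\{x:P^x(\Delta_n)\ge b\}$ has positive $\lambda$-measure.

In the Gaussian case we can take $b=3/4$. Indeed, $P^0(N^*)=0$, so the failure of (B) gives $P^\lambda(N^*)<1$. By Lemma 5, $P^x(N)=0$ on a set of positive $\lambda$-measure.

In either case Lemmas 4(b) and 1 give $I_{c_*}(\lambda_S)<\infty$, so (C$_{c_*}$) fails.

Finally, the attenuated model has kernel $\rho^2K_t$ and satisfies the same bound $L$. Applying the implications to it proves the last assertion. ∎

## 5. TESTS THAT WORK FOR EVERY PARAMETER VALUE

We use the duality theorem of Ambrosio et al. (2015, Theorem 5.1), with exponent two. Let $Q$ be a probability measure on a Polish space, and let $\Sigma$ be an analytic set of probability measures on that space. Then

$$\inf\Big\{\int g^2dQ:\ g\ge0\text{ Borel},\ \int g\,dP\ge1\ \text{ for all }P\in\Sigma\Big\}=\sup_{\bar P}\Big\|\frac{d\bar P}{dQ}\Big\|_{L^2(Q)}^{-2}.$$

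Here $\bar P$ runs through the barycenters of probability measures concentrated on $\Sigma$. A barycenter without a square integrable density contributes zero.

Take $Q=P^0$ and $\Sigma=\{P^x_\rho:x\in\Theta\}$. This set is analytic, being a Borel image of $\Theta$. By the Jankov–von Neumann selection theorem, every probability measure concentrated on it is the image of a prior. Lemma 1 therefore gives

$$\mathrm{Cap}_{\rho^2}=\inf\{E^0g^2:\ g\ge0,\ E^x_\rho g\ge1\text{ for all }x\in\Theta\}. \tag{6}$$

**Proof of Theorem 2.**

*The lower bound.* Let $P^x(R)\ge b$ for all $x$, and let $\lambda$ be a prior with $I_1(\lambda)<\infty$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$b^2\le P^\lambda(R)^2\le I_1(\lambda)P^0(R).$$

This proves the first inequality in (2). With $b=1$ it proves (F) ⇒ (G$_1$).

*The upper bounds.* For (2), take $\rho^2=c_L$ and $\gamma=(1-b)^{-2}$. For (3), take $\rho^2=c$ and $\gamma=\Gamma(2,\rho,1-b)$. Given a function $g$ admissible in (6), define the rejection region

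$$R=\{T(g^2)\ge1/\gamma\}.$$

Since $P^0T=P^0$, Markov's inequality gives $P^0(R)\le\gamma E^0g^2$.

Suppose that $P^x(R)<b$ for some $x$. Then $\Delta=\Omega\setminus R$ has $P^x$-probability greater than $1-b$, and Lemma 4(a) yields

$$1\le(E^x_\rho g)^2\le\gamma E^x[1_\Delta T(g^2)]<1 .$$

This is impossible, so the test has power at least $b$ at every $x$. Taking the infimum in (6) proves both bounds.

(G$_{c_*}$) ⇒ (F). If $c_*=c_L$, use (2) to choose events $R_n$ with $P^0(R_n)\le2^{-n}$ and $P^x(R_n)\ge1-2^{-n}$ for all $x$. Then $\limsup R_n$ satisfies (F).

In the Gaussian case, (3) gives events of the same levels and of power $1/4$. The event $N=\limsup R_n$ has $P^0(N)=0$ and $P^x(N)\ge1/4$ for all $x$. By Lemma 5, $N^*$ satisfies (F). ∎

**Proof of Theorem 2′.** The expectation under $P^0$ of the product of the attenuated likelihood ratios for $x$ and $y$ is $\prod_{i\le n}(1+\rho^2k_i(x,y))$. Hence Lemma 1 holds. Lemma 3 was proved for this model, and Lemma 4 uses only the kernel $T$. The proofs given above for $c_*=c_L$ use no other property of the observations. ∎

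## 6. EXAMPLES

The first two examples prove Theorem 3. They are of familiar types: a choice among orthogonal signals, and a sparse independent translation (compare Ingster and Suslina 2003; Sato and Tamashiro 1994).

**(1)** Divide time into consecutive blocks. Block $n$ consists of $M_n$ intervals of length $n^4$. Under $\lambda$, one interval $x_n$ is selected uniformly in each block, independently over $n$. There is no signal outside the selected intervals. We consider two versions.

- In the Gaussian version, $a=1$ on the selected intervals. Put $d=1/2$ and $v=1$.
- In the Poisson version, $a=0$, $\nu=dt$, and $Y=L$ on the selected intervals. Put $d=L\ln L-L+1$ and $v=(L-1)^2$.

Take $M_n=\lceil\exp(dn^4+2n^3)\rceil$.

The likelihood ratio of block $n$ is $f_n=M_n^{-1}\sum_jZ_j$, where $Z_j$ is the likelihood ratio of interval $j$. The $Z_j$ are independent under $P^0$. When interval $j$ is selected, $\ln Z_j$ has mean $dn^4$ and variance $O(n^4)$.

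Replace $Z_j$ by zero when $\ln Z_j>dn^4+n^3$. By Chebyshev's inequality this lowers its $P^0$-mean by $O(n^{-2})$. The average of the truncated variables has variance at most

$$M_n^{-1}\exp(dn^4+n^3)\le e^{-n^3}.$$

Hence $E^0|f_n-1|=O(n^{-2})$, and Kakutani's theorem gives (D). In particular (A), (B) and (F) fail.

On the other hand, two independent draws from any prior $\lambda'$ agree in block $n$ with probability at least $1/M_n$. All blocks contribute nonnegative terms to $K_t$. Therefore

$$I_c(\lambda')\ge\sup_nM_n^{-1}e^{cvn^4}=\infty\qquad\text{for }c>d/v .$$

For these $c$, conditions (C$_c$) and (G$_c$) hold and (E$_c$) fails. So $c_*$ cannot exceed $d/v$.

**(2)** In the Gaussian case let block $n$ consist of $\lceil e^{3n^2}\rceil$ unit intervals. On each interval, independently, the drift equals $n$ with probability $\varepsilon_n=e^{-2n^2}$, and zero otherwise. For $c<1$,

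$$I_c(\lambda)=\prod_n\big(1+\varepsilon_n^2(e^{cn^2}-1)\big)^{\lceil e^{3n^2}\rceil}\le\exp\sum_n2e^{(c-1)n^2}<\infty .$$

The likelihood ratio of one interval is $1+\varepsilon_n(Z-1)$, where $Z=e^{n\zeta-n^2/2}$ and $\zeta$ is standard normal under $P^0$. We use three facts:

$$(\sqrt{1+u}-1)^2\ge u^2/6\ \ (|u|\le1),\qquad (Z-1)^2\ge Z^2/2-1,\qquad E^0[Z^2;\,\varepsilon_nZ\le1]=e^{n^2}\Phi(n/2).$$

They give

$$E^0\big(\sqrt{1+\varepsilon_n(Z-1)}-1\big)^2\ge\varepsilon_n^2(e^{n^2}/4-1)/6 .$$

Block $n$ thus contributes at least $(1/4-e^{-n^2})/6$ to Kakutani's series, which diverges. Hence (B) holds, although (E$_c$) holds and (C$_c$) fails for every $c<1$.

Finally, choose $R$ with $P^0(R)=0$ and $P^\lambda(R)=1$. The parameter set $\{x:P^x(R)=1\}$ satisfies (F). It carries $\lambda$, so it violates (G$_c$) for every $c<1$. This completes the proof of Theorem 3. ∎

**(3)** Let $\Theta$ be any Borel subset of $R^n$, and observe $sx$ plus a standard Gaussian vector. Let $s_*$ be the infimum of the amplitudes $s$ admitting a test of level $0.1$ and power $0.9$ on $\Theta$. Put

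$$s_0=\sup\Big\{s\ge0:\ \inf_{\lambda(\Theta)=1}\iint e^{s^2\langle x,y\rangle}d\lambda\,d\lambda\le2\Big\}.$$

Then

$$s_0\le s_*\le64\,s_0 .$$

To see this, note that the double integral is convex in $s^2$ and equals one at zero. For $s<s_0$, (2) gives $\alpha(0.9)\ge0.81/2$. For $s>s_0$, convexity shows that every double integral at amplitude $32s$ exceeds $1025$. Since $c_L=1/4$, inequality (2) at amplitude $64s$ gives $\alpha(0.9)\le100/1025<0.1$.

**(4)** Compare a counting process of intensity $Y(x,t)\le L$, where $\nu=dt$, with the white noise observation of the drift $s(Y(x,t)-1)$. Their kernels are $K_t$ and $s^2K_t$. By Theorem 1, for every prior,

$$\text{(A) in white noise at } s=\frac1{1+\sqrt L}\ \Rightarrow\ \text{(A) for the counting process}\ \Rightarrow\ \text{(A) in white noise at } s=\sqrt2 .$$

No normal approximation of the counts is assumed.

**(5)** In the Gaussian case, the independent fields $X_n(x)=\int_{n-1}^n\langle a(x,s),dw_s\rangle$ generate a multiplicative chaos over $\lambda$. Its total mass at stage $n$ is the likelihood ratio on $\mathcal H_n$. Uniform integrability of this martingale is (D).

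Theorem 1 shows that $\lambda$ is then a countable sum of measures with finite energy $I_{1/2}$. This is the necessity half of Kahane's conjecture. The covariance is not required to be positive, continuous or logarithmic.

## 7. TWO COMPOSITE HYPOTHESES

Estimating the whole parameter requires the separation of two mixtures. Since the measure $Q$ in Lemma 4 is arbitrary, the moment method has a converse here too.

**Theorem 4.** *In the Gaussian case, let $\lambda,\lambda'$ be priors such that $P^\lambda$ and $P^{\lambda'}$ are not singular. There is a set $S$ with $\lambda(S)>0$ such that, for every $p>1$ and $\rho=p^{-1/2}$,*

$$P_\rho^{\lambda_S}\ll P_\rho^{\lambda'}\qquad\text{and}\qquad\frac{dP_\rho^{\lambda_S}}{dP_\rho^{\lambda'}}\in L^p(P_\rho^{\lambda'}).$$

*If $P^\lambda\ll P^{\lambda'}$, then $\lambda(S)$ can be made arbitrarily close to one. For no $p$ can the value of $\rho$ be increased.*

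*Proof.* Write $P^\lambda(\,\cdot\setminus N)=fP^{\lambda'}$, with $P^{\lambda'}(N)=0$ and $f$ finite. Since $P^x(N)=0$ for $\lambda'$-almost every $x$, Lemma 5 gives $P^{\lambda'}(N^*)=0$. Nonsingularity now implies $P^\lambda(N^*)<1$. Hence $\Theta_0=\{x:P^x(N)=0\}$ has positive $\lambda$-measure. It has full measure if $P^\lambda\ll P^{\lambda'}$.

The sets

$$S_n=\{x:P^x(\{f\le n\}\setminus N)\ge3/4\}$$

increase and cover $\Theta_0$. Take $S=S_n$ for large $n$, and apply Lemma 4(b) with $Q=P^{\lambda'}$ and $\gamma=\Gamma(p,p^{-1/2},3/4)$. This constant is finite by (1), and $QT=P_\rho^{\lambda'}$.

For the last assertion use the Gaussian version of Example (1), with $\lambda'$ concentrated on the zero signal. Let a prior give weights $u_j$ to the intervals of block $n$. At amplitude $\rho$, the $p$th moment of the likelihood ratio of that block is at least

$$\sum_ju_j^p\,e^{p(p-1)\rho^2n^4/2}\ge M_n^{1-p}e^{p(p-1)\rho^2n^4/2}.$$

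This is unbounded in $n$ when $p\rho^2>1$. By Jensen's inequality the full likelihood ratio cannot belong to $L^p$. ∎

Now let $\beta$ be an integrable real parameter with prior $\lambda$. Its posterior mean is strongly consistent exactly when $P^{\lambda_S}\perp P^{\lambda_{S'}}$ for all disjoint sets $S,S'$ of positive prior mass. Sufficiency is shown in Yashin (1983, Section 9). Necessity holds because a consistently estimated $\beta$ is almost surely a function of the observations.

Say that (H$_\rho$) holds if there is no such pair for which $P_\rho^{\lambda_S}$ has a square integrable density with respect to $P_\rho^{\lambda_{S'}}$. Applying Theorem 4 to the conditional priors gives, in the Gaussian case,

$$(\mathrm H_{1/\sqrt2})\ \Rightarrow\ \text{strong consistency of the posterior mean}\ \Rightarrow\ (\mathrm H_1).$$

## 8. CONCLUSION

For processes with independent increments and bounded intensity ratios, the singularity of one law to an arbitrary mixture is determined by an energy integral, up to a constant factor in signal strength. The integral depends only on the prior and the characteristics of the process, so it is available before observation begins. In white noise the factor is $\sqrt2$ and cannot be reduced. The corresponding capacity bounds the optimal level of a test from both sides, for every Borel parameter set.

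Three questions are not settled here. The exact constant for jump processes is not determined. For two mixtures we obtain a moment condition, but do not reduce it to an integral of the kernel $K_t$. Finally, the results do not cover characteristics that depend on past observations.

## REFERENCES

Abdalla, P., G. Paouris, and R. Vershynin (2026) On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi (2010) On combinatorial testing problems. *Ann. Statist.* 38:3063–3092.

Ambrosio, L., S. Di Marino, and G. Savaré (2015) On the duality between $p$-modulus and probability measures. *J. Eur. Math. Soc.* 17:1817–1853.

Borell, C. (1982) Positivity improving operators and hypercontractivity. *Math. Z.* 180:225–234.

Borell, C. (1985) Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete* 70:1–13.

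Ingster, Yu.I., and I.A. Suslina (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* New York: Springer.

Jacod, J., and A.N. Shiryaev (2003) *Limit Theorems for Stochastic Processes.* Second edition. Berlin: Springer.

Kabanov, Yu.M., R.S. Liptser, and A.N. Shiryaev (1978) Absolute continuity and singularity of locally absolutely continuous probability distributions. I. *Mat. Sbornik* 107(149):364–415.

Kahane, J.-P. (1985) Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9:105–150.

Kakutani, S. (1948) On equivalence of infinite product measures. *Ann. of Math.* 49:214–224.

Lev, N., R. Peled, and Y. Peres (2015) Separating signal from noise. *Proc. London Math. Soc.* 110:883–931.

Liu, J., R. van Handel, and S. Verdú (2020) Second-order converses via reverse hypercontractivity. *Math. Stat. Learn.* 2:103–163.

Lyons, R. (1992) Random walks, capacity and percolation on trees. *Ann. Probab.* 20:2043–2088.

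Mossel, E., and J. Neeman (2015) Robust optimality of Gaussian noise stability. *J. Eur. Math. Soc.* 17:433–482.

Mossel, E., K. Oleszkiewicz, and A. Sen (2013) On reverse hypercontractivity. *Geom. Funct. Anal.* 23:1062–1097.

Perry, A., A.S. Wein, and A.S. Bandeira (2020) Statistical limits of spiked tensor models. *Ann. Inst. H. Poincaré Probab. Statist.* 56:230–264.

Sato, H., and M. Tamashiro (1994) Multiplicative chaos and random translation. *Ann. Inst. H. Poincaré Probab. Statist.* 30:245–264.

Shamov, A. (2016) On Gaussian multiplicative chaos. *J. Funct. Anal.* 270:3224–3261.

Yashin, A. (1983) *Bayesian Approach to Parameter Estimation: Convergence Analysis.* WP-83-67. Laxenburg: International Institute for Applied Systems Analysis.
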